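# Optimal-Plan Landmarks Can Be Exponentially Stronger than Every Consistent Heuristic with a Small Monotone Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential optimal-plan landmarks give inadmissible heuristics that still guarantee optimal plans. We ask whether a better conventional heuristic could always replace them. We construct STRIPS tasks that these landmarks solve in polynomial time, using only single-action shortcuts. On the same tasks, $A^*$ needs exponential effort whenever its estimates are justified by consistent heuristics given as monotone real circuits. This unconditional bound covers critical paths, delete-relaxation landmarks, standard abstractions, single-fact potentials, and all their non-negative cost partitions. It still holds if each estimate may also use one shortcut, and it fails with two. For unrestricted circuits and base heuristics, we prove that every shortcut search compiles, with polynomial overhead, into a consistent heuristic that is exact at the initial state if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

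## Introduction

Cost-optimal planners usually bound the remaining cost by an argument that applies to every plan. Karpas and Domshlak (2012) proposed arguments that apply only to optimal plans. If a path $\pi$ begins an optimal plan and another path $\pi'$ is cheaper, then the rest of the plan must use something that $\pi$ provides and $\pi'$ does not. Each such *shortcut* $\pi'$ yields an *existential optimal-plan landmark*, or $\exists$-opt landmark. Partitioning action costs among these landmarks gives a heuristic that is inadmissible but safe.

For example, suppose that $\pi$ collects two keys, each for a door that is expensive to open, and that either key alone can be obtained more cheaply with the same side effects. An optimal continuation must open both doors. If that costs too much, $\pi$ can be discarded, although neither alternative dominates it.

Their motivation was that $A^*$ can expand exponentially many states even with an almost perfect admissible heuristic (Helmert and Röger 2008). Their experiments showed an improvement over one admissible heuristic. It remained open whether reasoning about optimal plans is inherently stronger than conventional reasoning.

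Admissibility alone is too weak a requirement for this comparison, since an admissible heuristic can run any optimal planner and report the bound that it proves. Conventional heuristics have a further property: each estimate is justified by a *consistent* heuristic that is cheap to evaluate. This is true even of inconsistent heuristics such as LM-cut. We compare against such estimates and obtain three results.

1. **An unconditional separation.** On a family of tasks of size $r^{O(1)}$, $\exists$-opt landmarks give polynomial-time search. If estimates are instead justified by consistent heuristics with monotone real circuits, then the number of expansions or the circuit size is $2^{\Omega(r)}$ (Theorem 4).
2. **A threshold between one and two shortcuts.** With such base heuristics and polynomially bounded optimal cost, one shortcut per estimate can always be compiled into a monotone circuit with polynomial overhead (Theorem 3). Two shortcuts already give the separation.
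3. **An exact condition for general circuits.** With arbitrary consistent base heuristics, shortcuts can always be compiled away with polynomial overhead if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 5). Even without base heuristics, such a compilation would give the proof system Res(2) polynomial-size interpolants (Theorem 6).

The closest work in planning turns runs of $A^*$ into inductive certificates (Eriksson, Röger, and Helmert 2017; Mugdan, Christen, and Eriksson 2023; Dold et al. 2025). Dold et al. conjecture that their pseudo-Boolean certificates accommodate a wide range of planners. Our third result marks a conditional limit of that format.

Our lower bounds follow the interpolation method (Krajíček 1997; Pudlák 1997). The hard separation problem and its circuit lower bound come from Garg et al. (2020), applied to formulas of Bonet and Galesi (2001). The upper bound was suggested by the short Res(2) proofs of the reflection principle for resolution (Atserias and Bonet 2004). Our compilation treats intended effects as prophecy variables (Abadi and Lamport 1991), which are known to simplify first-order invariants (Frenkel et al. 2026).

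## Preliminaries

A task $\Pi=\langle P,A,c,s_0,\{p_g\}\rangle$ has facts $P$, actions $A$, non-negative integer costs $c$, an initial state $s_0$, and a goal fact $p_g$. A state is any subset of $P$, and a goal state is one that contains $p_g$. Action $a$ is applicable in $s$ if $\mathsf{pre}(a)\subseteq s$, and leads to $s[\![a]\!]=(s\setminus\mathsf{del}(a))\cup\mathsf{add}(a)$. A *path* is an action sequence applicable in $s_0$. Tasks are assumed solvable, with optimal cost $c^*$. We write $|\Pi|$ for the encoding size, $[m]$ for $\{1,\dots,m\}$, and $[E]\in\{0,1\}$ for the truth value of a statement $E$.

A function $\psi:2^P\to[0,\infty]$ is *consistent* for costs $c'$ if it is zero on goal states and $\psi(s)\le c'(a)+\psi(s[\![a]\!])$ whenever $a$ is applicable in $s$. The default is $c'=c$. Let

$$\psi^\uparrow(s)=\max_{t\supseteq s}\psi(t).$$

If $\psi$ is consistent then so is $\psi^\uparrow$, because enlarging a state preserves applicability and can only enlarge its successors.

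A *monotone circuit* here is a monotone real circuit. Its inputs are constants and the bits $[p\notin s]$, and its gates are arbitrary non-decreasing functions $[0,\infty]^2\to[0,\infty]$. Its value cannot decrease when facts are removed. We never use "monotone" as a synonym for "consistent". A heuristic given by a *Boolean circuit* outputs the encoding of a rational number or $\infty$.

We use the variant of $A^*$ of Karpas and Domshlak (2012). It stores a cheapest known path to each state $s$, of cost $g(s)$, together with an estimate $h(s)$. When it finds a cheaper path, it re-evaluates and reopens $s$. We count the selected goal state and all states with infinite estimates as open. At termination the following hold.

- **(S1)** $s_0$ is stored with $g(s_0)=0$, and no closed state is a goal state. If $e$ is closed and $a$ is applicable in $e$, then some stored $e'\supseteq e[\![a]\!]$ has $g(e')\le g(e)+c(a)$.
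- **(S2)** Every open state $o$ has $g(o)+h(o)\ge c^*$.

Our lower bounds use only these properties. Allowing a superset in (S1) covers pruning by subset dominance.

## Shortcut Estimates

Let $\pi$ be a path to a non-goal state $s$. A *shortcut* for $\pi$ is any path $\pi'$ with $c(\pi')<c(\pi)$. Its *landmark* is $D=s\setminus s_0[\![\pi']\!]$. An action *consumes* $D$ if it has a precondition in $D$. This is the cost-based variant of $\exists$-opt landmarks, without lexicographic tie-breaking.

**Definition 1 (Shortcut Estimate)**
*Let $D_1,\dots,D_k$ be landmarks of shortcuts for $\pi$. Let $\psi$ be consistent for costs $c'\ge0$, and let $w_1,\dots,w_k\in[0,\infty]$ satisfy*

$$c'(a)+\sum_{j:\ a\text{ consumes }D_j}w_j\le c(a)\qquad\text{for all }a\in A.\tag{1}$$

*Any non-negative value that is at most $\psi(s)+\sum_jw_j$ is an* estimate of order $k$ *with* base heuristic $\psi$. *Goal states receive the estimate $0$, of order zero.*

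The shortcuts, weights and base heuristic may change from one evaluation to the next.

These estimates are admissible along optimal plans. Suppose that $\pi\cdot\rho$ is optimal. If no action of $\rho$ consumed $D_j$, then $\rho$ would also reach the goal after the $j$-th shortcut, giving a cheaper plan. So every $D_j$ is consumed, and (1) gives $c(\rho)\ge c'(\rho)+\sum_jw_j\ge\psi(s)+\sum_jw_j$.

Let $h_\exists(\pi)$ be the largest estimate with $\psi=0$ whose shortcuts each consist of a single action. This is the optimal cost partition of Karpas and Domshlak for the library of all one-action paths. Linear programming computes it in polynomial time.

Order zero describes conventional search.

**Theorem 1 (Standard Heuristics)**
*The following give estimates of order zero whose base heuristics have monotone circuits of size polynomial in the task and in the heuristic's representation:*

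1. *critical-path heuristics of fixed order, such as $h^{\max}$ and $h^2$ (Haslum and Geffner 2000);*
2. *cost-partitioned action landmarks of the delete relaxation, including LM-cut (Helmert and Domshlak 2009);*
3. *consistent heuristics given by a tree of lookup tables with each fact at no more than one leaf, as in pattern databases and merge-and-shrink (Helmert, Haslum, and Hoffmann 2007), or by a partition into subcubes, as in Cartesian abstractions;*
4. *consistent single-fact potentials $\max(0,w_0+\sum_{p\in s}w_p)$, with weights of either sign (Pommerening et al. 2015);*
5. *maxima of these, and their sums under non-negative cost partitions.*

**Proof:** (1) These heuristics are consistent. Value iteration computes them from the bits $[p\notin s]$ using scaling, minima, maxima and addition of constants.

(2) For $\Lambda\subseteq A$, let $\lambda_\Lambda(s)$ indicate that the goal is unreachable from $s$ in the delete relaxation without $\Lambda$. It has a small monotone circuit, and $\lambda_\Lambda(s)\le\lambda_\Lambda(s[\![a]\!])$ for $a\notin\Lambda$. Take the sum of the functions $\lambda_\Lambda$ with the weights chosen at the evaluated state.

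(3) Use $\psi^\uparrow$. For each tree node and value, compute whether some $t\supseteq s$ produces that value there. At a leaf this is a constant or $[p\notin s]$. At an inner node it is a disjunction of conjunctions of the children's bits, since the children read disjoint facts. A subcube contains a superset of $s$ exactly when all facts that it sets to false are absent from $s$. In both cases, output the largest attainable heuristic value.

(4) Here $\psi^\uparrow(s)=\max\big(0,\ w_0+\sum_pw_p+\sum_{w_p<0}|w_p|\,[p\notin s]\big)$.

(5) Both operations preserve consistency and are monotone gates. ∎

## From Intended Effects to Certificates

**Definition 2 (Certificate)**
*A* certificate *for $\Pi$ is a consistent heuristic $\varphi$ with $\varphi(s_0)\ge c^*$.*

With a certificate as its heuristic, $A^*$ meets no state with $g+h<c^*$. Conversely, a search of order zero yields a certificate by combining its base heuristics with its closed list. This is the idea behind the certifying planners cited above.

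To extend it to shortcuts, we guess the set $X$ of facts that the continuation will use, which Karpas and Domshlak call the intended effect. Fix a terminated search. Let $\psi_o$, $D_{o,j}$ and $w_{o,j}$ describe the estimate of an open state $o$, and define

$$\theta(X)=\max_{o\text{ open}}\Big(\psi_o^\uparrow(X)+\sum_{j:\ D_{o,j}\cap X\ne\emptyset}w_{o,j}\Big),$$

$$\eta(X)=\max\big(\{0\}\cup\{c^*-g(e): e\text{ closed},\ X\subseteq e\}\big),$$

and $\Theta(X)=\max(\theta(X),\eta(X))$.

**Theorem 2 (Normal Form)**
*For every terminated search with shortcut estimates, $\varphi(s)=\min_{X\subseteq s}\Theta(X)$ is a certificate.*

**Proof:** Suppose that $a$ is applicable in $s$ and $X\subseteq s[\![a]\!]$. The regression $X^a=(X\setminus\mathsf{add}(a))\cup\mathsf{pre}(a)$ is a subset of $s$. From every $t\supseteq X^a$, action $a$ leads to a superset of $X$. A landmark that meets $X^a$ either meets $X$ or is consumed by $a$. Consistency of the $\psi_o$ and (1) therefore give

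$$\theta(X^a)\le c(a)+\theta(X).\tag{2}$$

We claim that

$$c(\pi)+\Theta(X)\ge c^*\quad\text{for every path }\pi\text{ and every }X\subseteq s_0[\![\pi]\!].\tag{3}$$

Take a counterexample with $c(\pi)$ minimal. Follow $\pi$, using (S1) to maintain a stored superset of the current state whose $g$-value is at most the cost so far. If all these stored states are closed, the last one gives $\eta(X)\ge c^*-c(\pi)$, a contradiction. Hence $\pi=\pi_1\cdot\pi_2$, where some open $o\supseteq s_0[\![\pi_1]\!]$ has $g(o)\le c(\pi_1)$.

Let $Y\subseteq o$ be the regression of $X$ through $\pi_2$. By (2) and (S2),

$$\theta(Y)\le c(\pi_2)+\theta(X)<c^*-c(\pi_1)\le h(o).$$

Since $\psi_o^\uparrow(Y)\ge\psi_o(o)$, some $D_{o,j}$ must be disjoint from $Y$. Its shortcut $\pi'$ then achieves $Y$, and $c(\pi')<g(o)\le c(\pi_1)$. So $\pi'\cdot\pi_2$ achieves $X$ more cheaply than $\pi$. This contradiction proves (3).

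If $X^a\subseteq e$ for a closed state $e$, apply (3) to the stored path of $e$ followed by $a$. This gives $\eta(X^a)\le c(a)+\Theta(X)$. Together with (2), we get $\Theta(X^a)\le c(a)+\Theta(X)$. Choosing $X$ to attain $\varphi(s[\![a]\!])$ yields $\varphi(s)\le c(a)+\varphi(s[\![a]\!])$.

No landmark or closed state contains $p_g$, so $\Theta(\{p_g\})=0$ and $\varphi$ vanishes on goal states. Finally, (3) for the empty path gives $\varphi(s_0)\ge c^*$. ∎

Since costs are integers, $\bar\varphi=\min(c^*,\lceil\varphi\rceil)$ is also a certificate. The definition of $\varphi$ minimizes over exponentially many sets. With one landmark per estimate and monotone circuits, the minimum can be found greedily.

**Theorem 3 (One Shortcut)**
*Suppose that a search terminates after $N$ expansions, using estimates of order at most one whose base heuristics have monotone circuits of size at most $M$. Then $\Pi$ has a certificate with a monotone circuit of size polynomial in $N$, $M$, $|\Pi|$ and $c^*$.*

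**Proof:** At most $N|A|+1$ states are stored, and $\psi_o^\uparrow=\psi_o$. Write $D_o$ and $w_o$ for the landmark and weight of $o$, taking $\emptyset$ and $0$ if there is none. Since $\bar\varphi(s)=\sum_{b=0}^{c^*-1}[\varphi(s)>b]$, it suffices to compute $[\varphi(s)>b]$ for a fixed $b$.

Call $X$ *stable* if $\psi_o(X)+w_o\le b$ whenever $D_o$ meets $X$. Let $\Theta_0(X)=\max(\eta(X),\max_o\psi_o(X))$, which has a small monotone circuit. Then $\Theta(X)\le b$ exactly when $X$ is stable and $\Theta_0(X)\le b$. Set $X_0=s$ and

$$X_{i+1}=X_i\setminus\bigcup\{D_o:\psi_o(X_i)+w_o>b\}.$$

The set $X_{|P|}$ is a fixed point, and hence stable. It also contains every stable $Y\subseteq s$. Indeed, if $Y\subseteq X_i$ and $D_o$ meets $Y$, then $\psi_o(X_i)+w_o\le\psi_o(Y)+w_o\le b$, so $D_o$ is not among the removed sets.

Thus $\varphi(s)>b$ if and only if $\Theta_0(X_{|P|})>b$. Each round computes the bits $[p\notin X_{i+1}]$ from the bits $[p\notin X_i]$ by a monotone circuit of polynomial size. ∎

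The bound does not depend on the length of the shortcuts or on the effort of finding them.

## An Exponential Separation

**Theorem 4 (Separation)**
*There are tasks $\Pi_r$, with size and costs $r^{O(1)}$, for which the following hold.*

**(a)** *$A^*$ with $h_\exists$ finds an optimal plan in polynomial time, with at most $|A|$ expansions under any tie-breaking. The same bound on expansions is achieved by estimates of order at most two whose base heuristics have monotone circuits of polynomial size.*

**(b)** *Suppose that a search terminates after $N$ expansions, using estimates of order at most one whose base heuristics have monotone circuits of size at most $M$. Then $\max(N,M)\ge2^{\Omega(r)}$.*

### The Tasks

Let $F$ be a 3-CNF in which the variables $z_1,\dots,z_n$ all occur, and let $m\ge2$. Fix a resolution refutation $C_1,\dots,C_S$ without tautologies. Its first $|F|$ clauses are those of $F$, which are non-empty. Each later clause is the resolvent of two earlier ones, and $C_S$ is empty. Write $\mathrm{vars}(C)$ for the set of indices of the variables in $C$.

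Besides $p_g$, the task $\Pi(F,m)$ has three kinds of facts.

- *Control facts:* $\mathit{init},\mathit{at}_0,\dots,\mathit{at}_T$.
- *Tokens:* $U_{i,j}=\{u_{i,j},v_{i,j,0},v_{i,j,1}\}$ for $i\in[n]$ and $j\in[m]$. Let $U_i=\bigcup_jU_{i,j}$, $U=\bigcup_iU_i$, and $Z_i=\{u_{i,j}:j\in[m]\}$.
- *Tests:* $q_{C,\gamma}$ for $C\in F$ and $\gamma:\mathrm{vars}(C)\to[m]$. Let $Q$ be the set of tests.

Most actions belong to one of the *levels* $0,\dots,T-1$. An action of level $\ell$ requires and deletes $\mathit{at}_\ell$, and adds $\mathit{at}_{\ell+1}$. The levels form five consecutive stages.

1. **Discard.** For $k=S,S-1,\dots,|F|+1$, let $z_i$ be the variable resolved on to derive $C_k$. For $j=1,\dots,m$ there is a level $(k,j)$ with one action for each $b\in\{0,1\}$. This action deletes $v_{i,j,b}$.
2. **Restore.** For each $(i,j)\in[n]\times[m]$, in lexicographic order, there is a level with one action for each $b\in\{0,1\}$. It adds $v_{i,j,b}$ and all $q_{C,\gamma}$ such that $z_i=b$ satisfies $C$ and $\gamma(i)=j$.
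3. **Drop.** For each test there is a level with two actions. One deletes the test, and the other has no further effect.
4. **Point.** For $i=1,\dots,n$ there is a level with actions $\mathit{point}(i,j)$ for $j\in[m]$. Such an action requires $U_{i,j}$. It deletes all $q_{C,\gamma}$ with $i\in\mathrm{vars}(C)$ and $\gamma(i)\ne j$.
5. **Check.** For each $C\in F$ there is a level with one action for each $\gamma$, which requires $q_{C,\gamma}$.

Point actions cost $K=T+2$, and the others cost 1. Let $\ell^*$ be the first Point level. The action END requires $\mathit{at}_T$, adds $p_g$, and costs 1.

We describe states by the facts they lack. For a *hole* $H\subseteq U\cup Q$, let

$$\langle\ell,H\rangle=\{\mathit{at}_\ell\}\cup\big((U\cup Q)\setminus H\big).$$

**Lemma 1**
*There are families of holes $\mathcal H_0,\dots,\mathcal H_T$, computable in time polynomial in $S$ and $m$, with $Q\in\mathcal H_0$, $\mathcal H_T=\emptyset$, and $Z_1,\dots,Z_n\in\mathcal H_\ell$ for all $\ell\le\ell^*$. Moreover, if $H\in\mathcal H_\ell$ and an action leads from $\langle\ell,H\rangle$ to $\langle\ell+1,H'\rangle$, then one of the following holds:*

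**(I)** *$H'$ contains a member of $\mathcal H_{\ell+1}$.*

**(II)** *$\ell<\ell^*$, and there are $H_1,H_2\in\mathcal H_{\ell+1}$ and $i,j$ with $H_1\setminus H'\subseteq U_{i,j}$ and $H_2\setminus H'\subseteq U_i\setminus U_{i,j}$.*

Appendix A lists the families and proves the lemma.

The remaining actions all require and delete $\mathit{init}$, and $s_0=\{\mathit{init}\}$. For each $\ell$ and each $H\in\mathcal H_\ell$, a *jump* of cost 1 adds $\langle\ell,H\rangle$. The action *bypass* adds $\mathit{at}_T$ and costs $(n+1)K-1$. The size and costs of the task are polynomial in $S$ and $m$.

### The Upper Bound

**Lemma 2**
*In $\Pi(F,m)$ we have $c^*=(n+1)K$, and both claims of Theorem 4(a) hold.*

**Proof:** Let $\pi$ consist of a jump and one more action. As $\mathcal H_T=\emptyset$, it ends in some state $\langle\ell+1,H'\rangle$. Every jump to a state $\langle\ell+1,H''\rangle$ is a shortcut for $\pi$, with landmark $H''\setminus H'$.

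In case (I), one of these landmarks is empty, so $h_\exists(\pi)=\infty$. In case (II), consider the $n+1$ landmarks

$$H_1\setminus H',\qquad H_2\setminus H',\qquad Z_{i'}\setminus H'\quad(i'\ne i).$$

Only Point actions consume them, and no action consumes two of them. Weight $K$ on each therefore satisfies (1). In both cases $h_\exists(\pi)\ge(n+1)K$.

The plan $\langle\mathit{bypass},\mathrm{END}\rangle$ costs $(n+1)K$. Since estimates are admissible along optimal plans, no optimal plan starts with a jump. This plan is thus the only optimal one, and one of its prefixes is always open with $g+h\le c^*$. Every path $\pi$ as above has $g+h>c^*$ and is never expanded. So $A^*$ expands only $s_0$ and its successors, each at most once.

For order two, replace the landmarks $Z_{i'}\setminus H'$ by the base heuristic $K\sum_{i'\ne i}\lambda_{\Lambda_{i'}}$ from Theorem 1, where $\Lambda_{i'}=\{\mathit{point}(i',j):j\in[m]\}$. Its value is $(n-1)K$, because even a relaxed plan must pass every Point level. ∎

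### The Lower Bound

For $x\in[m]^n$ and $y\in\{0,1\}^{n\times m}$, define

$$X_x=\{q_{C,\gamma}:\gamma\text{ agrees with }x\},$$

$$Q_y=\{q_{C,\gamma}:\text{the values }z_i=y_{i,\gamma(i)}\text{ satisfy }C\}.$$

For $W\subseteq Q$, let $s_W=\{\mathit{at}_{\ell^*}\}\cup U\cup W$. Put $d=nK+|F|+1$.

**Lemma 3**
*Let $\varphi$ be a certificate for $\Pi(F,m)$. If $W\supseteq X_x$ for some $x$, then $\varphi(s_W)\le d$. If $W\subseteq Q_y$ for some $y$, then $\varphi(s_W)>d$.*

**Proof:** If $W\supseteq X_x$, apply $\mathit{point}(i,x_i)$ for each $i$. The tests in $X_x$ survive, so the Check stage and END can follow. The total cost is $d$.

If $W\subseteq Q_y$, start from $s_0$ and jump to $\langle0,Q\rangle$. At every Discard or Restore level that concerns $U_{i,j}$, choose $b=y_{i,j}$. Every discarded token is restored, and the tests added are exactly $Q_y$. Then drop $Q_y\setminus W$. This reaches $s_W$ at cost $\ell^*+1$. Since $K=\ell^*+n+|F|+2$, consistency gives $\varphi(s_W)\ge c^*-\ell^*-1=d+n$. ∎

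We need two published results. Let $w(F)$ be the least width of a resolution refutation of $F$.

A *triangle* is a set of the form $\{(x,y):f(x)<f'(y)\}$ for real-valued functions $f,f'$. A *triangle-dag* for $(F,m)$ is a rooted dag of out-degree at most two with a triangle at each node. The root's triangle contains all pairs, and the triangle of each inner node is covered by those of its children. Each leaf names a clause of $F$ that is falsified by the assignment $z_i=y_{i,x_i}$ for every pair in its triangle.

- **Lifting (Garg et al. 2020).** For a sufficiently large constant $\delta$ and $m=n^\delta$, every triangle-dag for $(F,m)$ has size $n^{\Omega(w(F))}$.
- **Short but wide refutations (Bonet and Galesi 2001).** There are 3-CNFs $F_r$ with $O(r^2)$ variables and resolution refutations of size $r^{O(1)}$, such that $w(F_r)=\Omega(r)$.

**Proof of Theorem 4:** Let $\Pi_r=\Pi(F_r,n^\delta)$. Part (a) is Lemma 2.

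For (b), Theorem 3 gives a certificate with a monotone circuit of size $(NMr)^{O(1)}$. Label each gate or input $f$ with

$$\{(x,y):f(s_{X_x})<f(s_{Q_y})\}.$$

This is a triangle, since $[0,\infty]$ can be mapped increasingly onto $[0,1]$. By Lemma 3, the triangle of the output contains all pairs. Gates are non-decreasing, so a strict inequality at a gate implies one at one of its arguments.

The triangle of a constant is empty. A pair lies in the triangle of the input $[p\notin s]$ only if $p\in X_x\setminus Q_y$. Then $p=q_{C,\gamma}$ with $\gamma$ agreeing with $x$, and the assignment $z_i=y_{i,x_i}$ falsifies $C$.

The circuit is therefore a triangle-dag, and its size is $n^{\Omega(r)}$. Hence $\max(N,M)\ge2^{\Omega(r)}$. ∎

### Other Pruning Techniques

Property (S1) already allows subset dominance. Part (b) also survives two other standard forms of pruning.

*Strong stubborn sets*, in their achiever-based form (see Wehrle and Helmert 2014). Two distinct actions applicable in a reachable state require and delete the same control fact. A stubborn set therefore contains all applicable actions or none. If it contains none, it contains END and, for each of its members, all achievers of some false precondition. Then $h^{\max}=\infty$, so this pruning is an estimate of order zero.

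*Structural symmetries.* Consider a permutation of facts and actions that preserves preconditions, effects, costs and the goal. It fixes END and *bypass*, and hence $\mathit{at}_T$ and $\mathit{init}$. The achievers of $\mathit{at}_{\ell+1}$ that do not require $\mathit{init}$ form level $\ell$, and $\mathit{at}_\ell$ is the only fact that they both require and delete. By backward induction, every level is fixed. The Drop stage then fixes each test, the Restore stage each $v_{i,j,b}$, and the Point stage each $u_{i,j}$. No two distinct states are symmetric.

## Beyond Monotone Circuits

An unconditional superpolynomial bound for certificates with Boolean circuits would imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, since the perfect heuristic is a certificate. We can, however, identify the exact assumption needed.

The *transcript* of a search lists the task, the open and closed states with their $g$-values, and the data of each open state's estimate. These data are the landmarks, the rational or infinite weights, and a Boolean circuit for the base heuristic.

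**Theorem 5 (General Compilation)**
*The following are equivalent.*

**(i)** $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**(ii)** *For every terminated search with shortcut estimates, the task has a certificate with a Boolean circuit whose size is bounded by a fixed polynomial in the size of the transcript.*

*The equivalence also holds if (ii) is restricted to estimates of order at most one.*

**Proof:** Assume (i), so that $\Sigma_2^p\subseteq\mathrm{P/poly}$. For the certificate of Theorem 2, the statement $\varphi(s)\le b$ has the form "there is $X\subseteq s$ such that, for all $t\supseteq X$, a polynomial-time condition holds". It is thus a $\Sigma_2^p$ predicate of $s$, $b$ and the transcript. Binary search on $b$ computes $\bar\varphi$ by a circuit of polynomial size.

For the converse we build one task for each $n$. It has a fact $q_C$ for each clause $C$ on one to three distinct variables among $z_1,\dots,z_n$. For $i\in[n]$ and $b\in\{0,1\}$, it has a counter fact $x_{i,b}$ and a memory fact $y_{i,b}$. In the table, $e\to e'$ means that the action requires the control fact $e$ and replaces it by $e'$. We identify $\mathit{at}_{n+1}$ with $\mathit{test}$.

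| Action | Control | Cost | Further conditions and effects |
|---|---|---|---|
| enter | $\mathit{init}\to\mathit{at}_1$ | 2 | adds all $x_{i,0}$ |
| enter⁺ | $\mathit{init}\to\mathit{at}_1$ | 1 | adds all $x_{i,0}$ and all $y_{i,b}$ |
| bypass | $\mathit{init}\to\mathit{done}$ | 3 | none |
| choose$(i,b)$ | $\mathit{at}_i\to\mathit{at}_{i+1}$ | 0 | deletes $y_{i,1-b}$; adds $q_C$ for all $C$ satisfied by $z_i=b$ |
| drop$(C)$ | $\mathit{test}\to\mathit{test}$ | 0 | deletes $q_C$ |
| refute$(C)$ | $\mathit{test}\to\mathit{step}$ | 0 | requires $q_C$ and the counter facts that falsify $C$ |
| inc$(j)$ | $\mathit{step}\to\mathit{test}$ | 0 | requires $x_{j,0}$ and all $x_{i,1}$ with $i<j$; flips these bits |
| finish | $\mathit{step}\to\mathit{done}$ | 0 | requires all $x_{i,1}$ |

The initial state is $\{\mathit{init}\}$. END requires $\mathit{done}$ and adds $p_g$ at cost 0.

Let $J$ be the set of non-goal states that have exactly one control fact, have exactly one fact per counter bit, and satisfy the following.

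- The control fact is $\mathit{at}_i$ with $i\le n$, $\mathit{test}$, or $\mathit{step}$.
- The memory facts record an assignment $y$. At $\mathit{at}_i$ it assigns $z_1,\dots,z_{i-1}$, and both memory facts of each later variable are present. Otherwise it is total.
- The assignment $y$ satisfies every $C$ whose fact $q_C$ is present.
- Reading assignments as binary numbers, the counter is zero at $\mathit{at}_i$, at most $y$ at $\mathit{test}$, and less than $y$ at $\mathit{step}$.

The set $J$ is closed under actions. In particular, refute is inapplicable when the counter equals $y$, and finish is inapplicable when the counter is less than $y$. So the function that is $\infty$ on $J$ and zero elsewhere is consistent, and it has a circuit of polynomial size.

Use this function as the base heuristic. The state after enter⁺ lies in $J$. The path ⟨enter⟩ has the shortcut ⟨enter⁺⟩, whose landmark is empty. Both paths receive infinite estimates. Hence $c^*=3$, and the search ends after two expansions with a transcript of size $n^{O(1)}$.

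For a 3-CNF $F$, let $s_F=\{\mathit{test}\}\cup\{x_{i,0}:i\in[n]\}\cup\{q_C:C\in F\}$, and let $\varphi$ be any certificate. If $F$ is satisfiable, then $s_F$ is reachable at cost 2 by enter, choose and drop, so $\varphi(s_F)\ge1$. If $F$ is unsatisfiable, then every counter value can be refuted and the goal is reachable from $s_F$ at cost 0, so $\varphi(s_F)=0$. Thus (ii) gives circuits of polynomial size for 3-SAT. ∎

That base heuristic was designed for its task. The next theorem concerns the domain-independent heuristic $h_\exists$ alone.

Res(2) extends resolution to disjunctions of conjunctions of at most two literals. Let $F_1(\alpha,\xi)\wedge F_2(\alpha,\zeta)$ be an unsatisfiable CNF, where $\alpha,\xi,\zeta$ are disjoint tuples of variables. An *interpolant* is a function of $\alpha$ that is 1 when $F_1(\alpha,\cdot)$ is satisfiable and 0 when $F_2(\alpha,\cdot)$ is satisfiable. Computing interpolants from Res(2) refutations in polynomial time is equivalent to the weak automatizability of resolution (Atserias and Bonet 2004).

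**Theorem 6**
*Suppose that every task solved by $A^*$ with $h_\exists$ in at most $|A|$ expansions has a certificate with a Boolean circuit of size $|\Pi|^{O(1)}$. Then every CNF $F_1\wedge F_2$ as above has an interpolant whose circuit size is polynomial in the sizes of the formula and of its shortest Res(2) refutation.*

**Proof:** Splitting long clauses with fresh private variables makes $F_1$ and $F_2$ into 3-CNFs, with polynomial overhead in the refutation. For each two-literal conjunction in the refutation, add a variable and its three defining clauses. The resulting 3-CNF $F$ has a resolution refutation of polynomial size (Atserias and Bonet 2004). By Lemma 2 and the hypothesis, $\Pi(F,4)$ has a small certificate $\varphi$.

Each variable $z_i$ of $F$ is a function of at most two variables from $\alpha,\xi,\zeta$. Let $x(\alpha,\xi)_i\in[4]$ encode the values of those that belong to $\alpha$ or $\xi$. Let $y(\zeta)_{i,j}$ be the value of $z_i$ given $\zeta$ and the code $j$, or 0 if the code is unused.

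Let $W(\alpha)$ contain $q_{C,\gamma}$ if there is a $\xi$ such that $\gamma$ agrees with $x(\alpha,\xi)$ and, in case $C\in F_1$, the assignment $(\alpha,\xi)$ satisfies $C$. Each membership bit depends on at most six bits of $\alpha$.

If $F_1(\alpha,\xi)$ holds, then $X_{x(\alpha,\xi)}\subseteq W(\alpha)$.

Suppose instead that $F_2(\alpha,\zeta)$ holds, and let $\xi$ witness $q_{C,\gamma}\in W(\alpha)$. The values $y(\zeta)_{i,\gamma(i)}$ are those induced by $(\alpha,\xi,\zeta)$. They satisfy $C$, whether it belongs to $F_1$, to $F_2$, or to the definitions. Hence $W(\alpha)\subseteq Q_{y(\zeta)}$.

By Lemma 3, $[\varphi(s_{W(\alpha)})\le d]$ is an interpolant. ∎

Both hardness arguments also apply to the lower-bound certificates of Dold et al. (2025). Such a certificate includes a threshold circuit for a set of pairs $(s,g)$. The set contains $(s_0,0)$, is closed under actions while the cost stays below $c^*$, and contains no goal state with $g<c^*$.

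In the task of Theorem 5, this set contains $(s_F,2)$ exactly when $F$ is satisfiable. In $\Pi(F,m)$, it contains $(s_W,\ell^*+1)$ if $W\subseteq Q_y$ and excludes it if $W\supseteq X_x$. Consequently, certifying all shortcut searches in that format with polynomial overhead would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. Doing so for $h_\exists$ alone would give Res(2) polynomial-size interpolants.

## Conclusion and Future Work

Reasoning about optimal plans can save exponential effort over every consistent heuristic with a small monotone circuit. Relative to such heuristics, the gain comes from partitioning costs among several $\exists$-opt landmarks. One landmark per estimate can be compiled away when the optimal cost is polynomial, whereas two cannot.

Three questions remain. First, our tasks are constructed, and their shortcuts replace two actions by one. Karpas and Domshlak proposed replacement rules, but their implementation only deletes actions, and we do not know whether deletion alone gives a separation. Second, Theorem 1 does not cover potentials over conjunctions of facts, so only our conditional bounds are known to apply to them. Third, Theorem 2 suggests a way to certify shortcut search: check the regression inequality for $\Theta$ directly, without minimizing over intended effects. It remains to be seen whether this can be made practical.

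## Appendix A

**Proof of Lemma 1:** For $i\in\mathrm{vars}(C)$, let $\sigma_C(i)$ be the value of $z_i$ that falsifies its literal in $C$. Define

$$Z_{i,j,b}=(Z_i\setminus\{u_{i,j}\})\cup\{v_{i,j,b}\},$$

$$H(C)=Q\cup\{v_{i,j,\sigma_C(i)}:i\in\mathrm{vars}(C),\ j\in[m]\}.$$

For $C\in F$ and a partial map $\beta$ from $\mathrm{vars}(C)$ to $[m]$, let $H(C,\beta)$ consist of

- all $u_{i,j}$ with $i\in\mathrm{dom}\,\beta$ and $j\ne\beta(i)$;
- all $v_{i,j,\sigma_C(i)}$ with $i\in\mathrm{vars}(C)\setminus\mathrm{dom}\,\beta$ and $j\in[m]$;
- all $q_{C,\gamma}$ such that $\gamma$ extends $\beta$.

Note that $H(C,\emptyset)\subseteq H(C)$.

Call a hole *idle* at a level if no action of that level adds any of its facts, and the next family contains the hole or a subset of it. Idle holes satisfy (I).

**Discard.** Consider level $(k,j)$, where $C_k$ is derived by resolving on $z_i$. Its family consists of $Z_1,\dots,Z_n$, all $H(C_{k'})$ with $k'<k$, and

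$$G_j=H(C_k)\cup U_{i,1}\cup\dots\cup U_{i,j-1}.$$

In particular, $\mathcal H_0$ contains $H(C_S)=Q$. All these holes except $G_j$ are idle. For the last Discard level, this holds because the first Restore family contains every $H(C,\emptyset)$.

The action for $b$ turns $G_j$ into $H'=G_j\cup\{v_{i,j,b}\}$. Take $H_1=G_{j+1}$ if $j<m$, and $H_1=Z_i$ if $j=m$. Then $H_1\setminus H'\subseteq U_{i,j}$.

Let $C^b$ be the premise of $C_k$ whose literal on $z_i$ is falsified by $b$. Its other literals occur in $C_k$, so

$$H(C^b)\setminus H'\subseteq\{v_{i,j',b}:j'>j\}.$$

Take $H_2=H(C^b)$, or $H_2=H(C^b,\emptyset)$ at the last Discard level. This gives (II).

**Restore.** The family of level $(i,j)$ contains $Z_1,\dots,Z_n$ and all $Z_{i',j',b}$ with $(i',j')$ before $(i,j)$. For every $C\in F$ and every $\beta$ with domain $\mathrm{vars}(C)\cap[i-1]$, it also contains the following.

- If $i\notin\mathrm{vars}(C)$, the hole $H(C,\beta)$.
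- If $i\in\mathrm{vars}(C)$, the holes $H(C,\beta\cup\{i\mapsto j'\})$ for $j'<j$, and a hole $G_j(C,\beta)$. To form the latter, start from $H(C,\beta)$. For each $j'<j$, insert $u_{i,j'}$, and remove $v_{i,j',\sigma_C(i)}$ and all $q_{C,\gamma}$ with $\gamma(i)=j'$.

Since $G_1(C,\beta)=H(C,\beta)$, the family of level $(i,1)$ contains $H(C,\beta)$ for all these $C$ and $\beta$. All holes except the $G_j(C,\beta)$ are idle.

Let $H'$ result from $G_j(C,\beta)$ under the action for $b$. Take $H_1=G_{j+1}(C,\beta)$ if $j<m$, and $H_1=Z_i$ if $j=m$. Then $H_1\setminus H'=\{u_{i,j}\}$. The choice of $H_2$ depends on $b$.

- If $b=\sigma_C(i)$, the action adds no test of $C$. Take $H_2=H(C,\beta\cup\{i\mapsto j\})$.
- Otherwise $v_{i,j,\sigma_C(i)}$ remains in $H'$. Take $H_2=Z_{i,j,\sigma_C(i)}$.

In both cases $H_2$ belongs to the next family and $H_2\setminus H'\subseteq\{u_{i,j'}:j'>j\}$. This gives (II).

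**Drop.** Each family consists of all $Z_i$, all $Z_{i,j,b}$, and all $H(C,\gamma)$ with $\gamma$ total. All are idle.

**Point.** The family of the level for $i$ consists of all $Z_{i'}$ and $Z_{i',j,b}$ with $i'\ge i$, and all sets

$$H^i(C,\gamma)=H(C,\gamma)\cup\{q_{C,\gamma'}:\gamma'\text{ differs from }\gamma\text{ at an index below }i\}.$$

With hole $Z_i$ or $Z_{i,j,b}$, no action is applicable. The holes with $i'>i$ are idle.

With hole $H^i(C,\gamma)$ and $i\in\mathrm{vars}(C)$, only $\mathit{point}(i,\gamma(i))$ is applicable, and the resulting hole contains $H^{i+1}(C,\gamma)$. If $i\notin\mathrm{vars}(C)$, then $H^{i+1}(C,\gamma)=H^i(C,\gamma)$, and the same conclusion holds. Finally, $H^{n+1}(C,\gamma)$ contains the set $Q^C$ of all tests of $C$, which belongs to the first Check family. So (I) holds throughout.

**Check.** The family of the level for $C$ consists of $Q^C$ and the sets $Q^{C'}$ for all later clauses $C'$. With hole $Q^C$, no action is applicable. The other holes are idle. We can therefore take $\mathcal H_T=\emptyset$.

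Every family is explicit and has $O(S+nm+|F|m^3)$ members. ∎

## References

Abadi, M., and Lamport, L. 1991. The existence of refinement mappings. *Theoretical Computer Science* 82(2):253–284.

Atserias, A., and Bonet, M. L. 2004. On the automatizability of resolution and related propositional proof systems. *Information and Computation* 189(2):182–201.

Bonet, M. L., and Galesi, N. 2001. Optimality of size-width tradeoffs for resolution. *Computational Complexity* 10(4):261–276.

Dold, S.; Helmert, M.; Nordström, J.; Röger, G.; and Schindler, T. 2025. Pseudo-Boolean proof logging for optimal classical planning. In *Proc. ICAPS 2025*. arXiv:2504.18443.

Eriksson, S.; Röger, G.; and Helmert, M. 2017. Unsolvability certificates for classical planning. In *Proc. ICAPS 2017*.

Frenkel, E.; McMillan, K. L.; Padon, O.; and Shoham, S. 2026. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266.

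Garg, A.; Göös, M.; Kamath, P.; and Sokolov, D. 2020. Monotone circuit lower bounds from resolution. *Theory of Computing* 16(13):1–30.

Haslum, P., and Geffner, H. 2000. Admissible heuristics for optimal planning. In *Proc. AIPS 2000*, 140–149.

Helmert, M., and Domshlak, C. 2009. Landmarks, critical paths and abstractions: What's the difference anyway? In *Proc. ICAPS 2009*, 162–169.

Helmert, M., and Röger, G. 2008. How good is almost perfect? In *Proc. AAAI 2008*, 944–949.

Helmert, M.; Haslum, P.; and Hoffmann, J. 2007. Flexible abstraction heuristics for optimal sequential planning. In *Proc. ICAPS 2007*, 176–183.

Karpas, E., and Domshlak, C. 2012. Optimal search with inadmissible heuristics. In *Proc. ICAPS 2012*.

Krajíček, J. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic* 62(2):457–486.

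Mugdan, E.; Christen, R.; and Eriksson, S. 2023. Optimality certificates for classical planning. In *Proc. ICAPS 2023*.

Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From non-negative to general operator cost partitioning. In *Proc. AAAI 2015*.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3):981–998.

Wehrle, M., and Helmert, M. 2014. Efficient stubborn sets: Generalized algorithms and selection strategies. In *Proc. ICAPS 2014*.
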